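# A Threshold Theorem for Continuous-time Quantum Error Correction with Two-qubit Detectors and Noise-assisted Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a scalable quantum memory can be operated with two kinds of components: weak, always-on measurements of one- and two-qubit Pauli operators, and single-qubit white-noise drives. The intensity of each drive is a fixed function of the recent records of a bounded number of neighboring detectors. For every positive detection efficiency there is a size-independent threshold below which $O(n)$ qubits store $n/4$ logical qubits for a time exponential in $n$. The disturbances may be dissipative, coherent or non-Markovian, provided that they consist of bounded terms, each acting on boundedly many qubits. The controller tolerates latency, imprecise calibration and a small fraction of corrupted syndrome estimates. The construction uses quantum Tanner codes, so its connectivity has bounded degree but is not geometrically local. The measured operators are assumed exact, encoding and final decoding are ideal, and the threshold we obtain is very small.

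## 1 Introduction

Quantum error correction (QEC) is scalable when it has a threshold: below a fixed noise level, a larger device preserves information for longer. In discrete time this is known at constant encoding rate [1, 2] and for non-Markovian noise [3]. Those results assume a schedule of gates and projective measurements. Continuous-time QEC seeks to replace the schedule by a stationary process, based either on an engineered reservoir or on measurement and feedback.

For reservoirs, long lifetimes have been proved under thermal dynamics [4, 5, 6], including with perturbations [7]. Non-thermal dissipation was proposed in [8], and recent work gives a two-dimensional construction [9] and a memory with a time-periodic Lindbladian [10]. These models take as given a dissipative operation that responds to several qubits at once.

Feedback from weak measurements was introduced in [11] and has been demonstrated on three qubits [12]. Optimal filters [13] have a dimension exponential in the code size, and simpler ones have been analyzed for small codes [14, 15]. Cardona, Sarlette and Rouchon [16] proposed to drive the controls by Brownian motions and to feed back only on their gains. They proved exponential stabilization of the three-qubit code space in the absence of disturbances. They left open the analysis of information protection and the extension to larger codes. To our knowledge, no threshold has been proved for any scheme based on weak continuous measurement and feedback.

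This paper proves one, with the type of hardware used in [16]. Let the detectors have strength $\Gamma$ and efficiency $\eta>0$. For an infinite sequence of sizes $n$, we store at least $n/4$ logical qubits in $O(n)$ physical qubits. If the disturbance per qubit is below a constant multiple of $\eta^r\Gamma$, where $r$ is a fixed integer, then the infidelity after an ideal decoding at time $t$ is at most
$$(1+t/T)\,e^{-n},$$
with $T$ independent of $n$. Between encoding and decoding there are no gates, no resets, no clock and no global decoder. The precise assumptions are in Section 2 and Section 3.1.

There are three difficulties. A noise drive flips a qubit at the same rate whether or not the flip is helpful. The two-qubit detectors do not commute, and none of them reveals a syndrome bit by itself. Finally, some fraction of the syndrome estimates is wrong at any time. We choose the gains so that, with correct estimates, the errors would follow a reversible Markov chain. We then show that this chain fails with probability $e^{-Cn}$, where $C$ is large enough to absorb the cost of both the disturbances and the wrong estimates.

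Section 2 describes the model, the code and the detectors. Section 3 gives the controller and proves closed-loop convergence. Section 4 deduces the protection of the logical qubits.

**Remark 1.1 (Stochastic calculus).** We use the linear form of the stochastic master equation [17]. Under a reference law $\mathbb Q$ the records $Y_g$ are independent Brownian motions, and
$$d\tilde\rho=\mathcal L_t(\tilde\rho)\,dt+\sum_g\sqrt{\eta_g\Gamma_g}\,(g\tilde\rho+\tilde\rho g)\,dY_g. \tag{1}$$
Here $\mathcal L_t$ is $\sum_g\Gamma_g\mathcal D_g$ plus a Lindblad generator whose coefficients are bounded predictable functions of the records. The propagator of (1) is completely positive and preserves the trace in conditional mean. The physical law has density $\operatorname{Tr}\tilde\rho_t$, and $\rho_t=\tilde\rho_t/\operatorname{Tr}\tilde\rho_t$.

We also use the following fact [18]. If counting processes have bounded intensities $R_j$, and the $\varphi_j$ are bounded, positive and predictable, then
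$$M_t[\varphi]=\prod_j\ \prod_{\text{jumps }u\le t\text{ of type }j}\varphi_j(u)\ \cdot\ \exp\Big(-\sum_j\int_0^t(\varphi_j-1)R_j\,du\Big) \tag{2}$$
has expectation one.

## 2 Continuous-time dynamics of the monitored code

A *detector* is a Hermitian Pauli operator $g$ that is measured at all times. There are $n$ data qubits and some ancillas. The control Hamiltonians $H_1,\dots,H_{2n}$ are the operators $X$ and $Z$ on the data qubits. The model is
$$\begin{aligned}d\rho={}&\sum_g\Gamma_g\mathcal D_g(\rho)\,dt+\sqrt{\eta_g\Gamma_g}\,\mathcal M_g(\rho)\,dW_g+\mathcal N_t(\rho)\,dt\\&+\sum_j-i\sigma_j[H_j,\rho]\,dB_j+\sigma_j^2\,\mathcal D_{H_j}(\rho)\,dt,\\ dY_g={}&2\sqrt{\eta_g\Gamma_g}\operatorname{Tr}(g\rho)\,dt+dW_g,\end{aligned} \tag{3}$$
where $\mathcal D_L(\rho)=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$ and $\mathcal M_g(\rho)=g\rho+\rho g-2\operatorname{Tr}(g\rho)\rho$. The $W_g$ and $B_j$ are independent Brownian motions. About the detectors we assume only
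$$\Gamma_g\le\Gamma,\qquad \eta_g\le 1,\qquad \eta_g\Gamma_g\ge\eta\Gamma>0 .$$
The gains $\sigma_j$ will depend only on the records. Averaging over the $B_j$ therefore removes the $dB_j$ term and leads to an equation of the form (1).

The state $\rho$ includes a bath of arbitrary finite dimension. The disturbance $\mathcal N_t$ is an arbitrary Lindblad generator on the bath alone, plus
$$-i\Big[\sum_PP\otimes A_P,\ \cdot\ \Big]+\sum_l\mathcal D_{L_l},\qquad L_l=\sum_PP\otimes A_{l,P}.$$
The sums run over Pauli operators $P$ acting on at most $w$ physical qubits, which need not be neighbors. The bath operators may depend on time and on the past records, with $A_P$ Hermitian. The disturbance has *strength* $\gamma$ if there are deterministic bounds $\|A_P\|\le b_P(t)$ and $\|A_{l,P}\|\le b_{l,P}(t)$ with
$$\sum_Pb_P(t)+\sum_l\Big(\sum_Pb_{l,P}(t)\Big)^2\le\gamma n. \tag{4}$$
This covers depolarization, relaxation, stray fields, crosstalk and bounded couplings to a bath with memory.

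### 2.1 The code

Consider a stabilizer code on the data qubits, with checks $S_1,\dots,S_m$ and $k_L$ logical qubits. An *error class* $e$ is a Pauli operator modulo phases and stabilizers. We write classes additively. Let $|e|$ be the least number of $H_j$ whose product lies in $e$, and let $s(e)\in\{\pm1\}^m$ be its syndrome. For any string $s$, let $s^j$ be obtained by reversing the bits of the checks that anticommute with $H_j$.

**Definition 2.1.** Let $D\ge1$ be an integer and $0<a,\delta\le1$. The code is *$(D,a,\delta)$-descending* if the following hold.

1. Each check acts on at most $D$ qubits, and each qubit is in at most $D$ checks.
2. There is a function $U:\{\pm1\}^m\to\mathbb N$ that vanishes on the trivial syndrome. Each difference $U(s^j)-U(s)$ has modulus at most $D$ and depends on at most $D$ bits. Each bit enters at most $D$ of these differences. We write $U(e)=U(s(e))$.
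3. There is a list of *moves*, each a product of between $1$ and $D$ distinct $H_j$. Each $H_j$ occurs in at most $D$ moves.
4. If $|e|\le\delta n$, then $U(e)\ge a|e|$, and at least $a|e|$ moves $F$ of the list satisfy $U(e+F)\le U(e)-1$.

Property 2 gives $U(e)\le D|e|$. By property 4, distinct classes with $|e|\le\delta n/2$ have distinct syndromes.

We verify the definition for quantum Tanner codes [19]. Let $G$ be a finite group with symmetric generating sets $A,B$ of size $\Delta$, whose left and right Cayley graphs are non-bipartite Ramanujan graphs. Take four copies $V_{00},V_{01},V_{10},V_{11}$ of $G$ as vertices. The $n=\Delta^2|G|$ qubits are the squares
$$\{(g,00),(\alpha g,01),(g\alpha',10),(\alpha g\alpha',11)\},\qquad g\in G,\ \alpha\in A,\ \alpha'\in B .$$
Their sides are the edges of a $2\Delta$-regular graph. The set $Q(v)$ of squares at a vertex $v$ is identified with $A\times B$. The squares along an edge form the same row, or the same column, at both of its endpoints.

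Given binary codes $C_A,C_B$ of length $\Delta$, the $X$-checks are a basis of $C_A\otimes C_B$ on each $Q(v)$ with $v\in V_{00}\cup V_{11}$. The $Z$-checks are a basis of $C_A^\perp\otimes C_B^\perp$ on each $Q(v)$ with $v\in V_{01}\cup V_{10}$. Put $\mathcal T=C_A\otimes\mathbb F_2^B+\mathbb F_2^A\otimes C_B$.

We use the following result ([19, Theorems 1 and 6, Section 2.6] and [20]). There is $\kappa\in(0,1]$ such that, for arbitrarily large $\Delta$, there is an infinite family of these codes with $k_L\ge n/4$, distance $d=\Omega(n)$, and this property:

> **(P)** Every $t\in\mathcal T$ is a sum of at most $|t|/(\kappa\Delta)$ words, each a single column in $C_A$ or a single row in $C_B$. The same holds for the pair $C_A^\perp,C_B^\perp$.

Fix such a family with $\Delta\ge(32/\kappa)^2$.

**Lemma 2.1.** *These codes are $(D,a,\delta)$-descending with constants independent of $n$.*

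The function $U$ below comes from [21], and the mismatch vector from [19]. The count of improving vertices is in the spirit of [19, 22].

*Proof.* We treat bit flips $x\in\mathbb F_2^n$. Phase flips are symmetric, and $U$ is the sum of the two contributions.

For $v\in V_{01}\cup V_{10}$, let $\hat x_v$ be a word of least weight on $Q(v)$ with the same local syndrome as $x$. Set $U_X=\sum_v|\hat x_v|$. The checks at a vertex are independent, so this defines $U_X$ on all bit strings. As moves we take the pairs $(v,F)$, for any vertex $v$ and nonempty $F\subset Q(v)$. Properties 1–3 are clear.

Suppose $|x|\le\kappa|G|/128$. Let $x^{01}$ and $x^{10}$ be the sums of the $\hat x_v$ over $V_{01}$ and over $V_{10}$, and let $z=x^{01}+x^{10}$. Then
$$U_X=|x^{01}|+|x^{10}|=|z|+2\,|x^{01}\cap x^{10}| .$$
Flipping a square of $x^{01}\cap x^{10}$ lowers $U_X$. We next find at least $|z|/(4\Delta^3)$ vertices that carry a move lowering $U_X$.

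We have $z=\sum_v(x|_{Q(v)}+\hat x_v)$. The terms lie in $\mathcal T$ and have total weight at most $4|x|$. By (P), $z=\sum_fy_f$, where $y_f$ is a row or column codeword along the edge $f$ and at most $4|x|$ of the $y_f$ are nonzero. Choose such a representation with the least number $\|y\|$ of nonzero terms.

Let $\phi(v)$ count the nonzero $y_f$ at $v$, and let $y^v$ be their sum. Minimality and (P) give $|y^v|\ge\kappa\Delta\,\phi(v)$. A square of $Q(v)$ in the support of $z+y^v$ has a nonzero edge that avoids $v$. This edge contains a neighbor of $v$, and the edge and the neighbor determine the square. With $\mathsf A$ the adjacency matrix, it follows that
$$|(z+y^v)|_{Q(v)}|\le(\mathsf A\phi)(v).$$
Call $v$ *good* if $(\mathsf A\phi)(v)<\kappa\Delta\,\phi(v)/2$. At a good vertex, $z+y^v$ has weight less than $|y^v|/2$ on $Q(v)$, and hence smaller weight there than $z$.

The support $S$ of $\phi$ has at most $8|x|\le\kappa|G|/16$ vertices. Each Cayley adjacency matrix is $\Delta/|G|$ times the all-ones matrix, plus a matrix of norm at most $2\sqrt\Delta$. The restriction of $\mathsf A$ to $S$ therefore has norm at most
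$$4\sqrt\Delta+2\Delta|S|/|G|\le\kappa\Delta/4 .$$
So the vertices that are not good carry at most a quarter of $\sum_v\phi(v)^2$. Since $\sum_v\phi(v)^2\ge2\|y\|\ge2|z|/\Delta$ and $\phi\le2\Delta$, there are at least $|z|/(4\Delta^3)$ good vertices.

Let $v$ be good. Each edge $f$ at $v$ has exactly one endpoint in $V_{01}\cup V_{10}$. Add $y_f$ to $x^{01}$ or to $x^{10}$ according to that endpoint. The two new words have the correct local syndromes, are unchanged outside $Q(v)$, and sum to $z+y^v$. Let $F$ be their intersection within $Q(v)$. Removing $F$ from both gives words with the local syndromes of $x+F$. Their total weight on $Q(v)$ is $|(z+y^v)|_{Q(v)}|<|z|_{Q(v)}|$. Hence $U_X(x+F)<U_X(x)$.

Combining the two cases, at least $U_X/(8\Delta^3)$ moves lower $U_X$.

Now choose $\delta$ with $(1+2\Delta^2)\delta n<\min(d,\kappa|G|/128)$, and let $|x|\le\delta n$. Apply lowering moves repeatedly. There are at most $U_X(x)\le2|x|$ steps, each of weight at most $\Delta^2$, so the weight stays below both bounds. The process ends at a word with trivial syndrome and weight less than $d$, which is a stabilizer. Thus the class of $x$ has weight at most $\Delta^2U_X(x)$. Property 4 follows with $a=1/(8\Delta^5)$. ∎

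### 2.2 Two-qubit detectors

We now replace the checks by detectors of weight at most two. The construction follows the pattern of the weight-three wire codes of [23]. What we need in addition is the ordering in (ii) below, a condition familiar from the syndrome readout of subsystem codes [24].

**Lemma 2.2.** *Consider a code with property 1 of Definition 2.1. There are $O(n)$ ancillas, a set of detectors of weight at most two, and a representation $P\mapsto\hat P=P\otimes d(P)$ of the Pauli group of the data, where $d(P)$ acts on the ancillas, with the following properties.*

*(i) Each detector either commutes with all $\hat P$, or has the same commutation relations with them as one of the $\hat S_k$.*

*(ii) For each $k$ there is a word of detectors $g_1,\dots,g_{r_k}$ such that, with $O_0=\hat S_k$ and $O_i=g_iO_{i-1}$, each $g_i$ commutes with $O_{i-1}$, and $O_{r_k}=\epsilon_kI$ with $\epsilon_k=\pm1$.*

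*(iii) The lengths $r_k$ are bounded in terms of $D$. So is the number of detectors, of words, and of operators $\hat H_j$ acting on any given qubit.*

*Proof.* Write a check as $\pm P_1\cdots P_\ell$, with single-qubit factors on distinct qubits, and put $C_1=P_1$. For each $i=2,\dots,\ell$, add three new qubits $u,u',v$, put $C_i=Y_v$, and add the six detectors
$$C_{i-1}X_u,\qquad X_v,\qquad Z_uZ_v,\qquad P_iY_u,\qquad X_uX_{u'},\qquad Y_uY_{u'}. \tag{5}$$
Finally add the detector $C_\ell$.

For a data Pauli operator $P$, let $x_i\in\{0,1\}$ indicate anticommutation with $P_i$, and let $y_i=x_1+\dots+x_i\bmod2$. Define $d(P)$ as the product, over all checks and all $i\ge2$, of
$$(X_uX_{u'})^{x_i}\,(Y_uY_{u'})^{y_{i-1}}\,X_v^{\,y_i}.$$
These factors are commuting involutions and the exponents are linear in $P$. So $P\mapsto\hat P$ is a representation.

The anticommutation bits of $\hat P$ with $C_i,X_u,Y_u,Z_u,Z_v$ are $y_i,y_{i-1},x_i,y_i,y_i$, respectively. Hence $\hat P$ commutes with all of (5). It anticommutes with $C_\ell$ exactly when $P$ anticommutes with the check. This proves (i).

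For (ii), start from $\hat S_k$ and multiply by the factors of $d(S_k)$ one at a time. They are detectors, and they commute with the running product. This leaves $S_k=\pm C_1P_2\cdots P_\ell$. For each $i$, multiply by the first four detectors of (5), in order. Up to signs and unchanged factors, this gives
$$C_{i-1}P_i\ \to\ X_uP_i\ \to\ X_uX_vP_i\ \to\ Y_uY_vP_i\ \to\ Y_v=C_i .$$
Each multiplication is by a commuting operator. Finish with $C_\ell$.

The operator $\hat H_j$ involves only the ancillas of checks that contain its qubit. The word of $k$ involves only the detectors of checks that overlap $S_k$. This gives (iii). ∎

The operators $\hat P$ split the physical Hilbert space into $n$ *virtual* qubits and a gauge factor. If the ancillas are in the joint $+1$ eigenstate of all $X_uX_{u'}$, $Y_uY_{u'}$ and $X_v$, the state of the virtual qubits is that of the data. Every physical Pauli operator $P$ is a virtual Pauli operator times a gauge operator. Let $[P]$ be the error class of its virtual part. The virtual part of $H_j$ is $\hat H_j$, and that of a detector is $I$ or some $\hat S_k$.

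Let $R_k$ be the set of qubits on which the word of $k$ acts. It contains the support of $\hat S_k$. Put $r=\max_kr_k$. Using (iii), we enlarge $D$ once and for all so that:

- $m\le Dn$ and $r\le D$;
- a single-qubit Pauli operator has $|[P]|\le D$;
- each qubit lies in at most $D$ sets $R_k$, and at most $D$ detectors meet each $R_k$;
- the checks have a coloring with $D$ colors in which no detector meets two sets $R_k$ of the same color.

All of this also holds if the checks are measured directly, with no ancillas and $r=1$. The results below cover both realizations.

Add an inert reference system of $k_L$ qubits, and let $\Phi$ be maximally entangled between it and the virtual code space. Applying one representative of each class $e$ to $\Phi$ gives an orthonormal basis of the virtual qubits and the reference. Let $\Pi_e$ be the corresponding projectors, extended by the identity on the gauge factor and the bath. They commute with every detector, and
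$$P\,\Pi_eP=\Pi_{e+[P]} .$$
We write $\Pi(x)=\sum_{|e|\le xn}\Pi_e$.

### 2.3 Syndrome estimation without feedback

Following [15], we read the syndromes from correlators of the records. Set $h=1/\Gamma$ and $\Delta_g(t)=Y_g(t)-Y_g(t-h)$. Choose an averaging time $\tau\ge rh$, and allow latencies $\theta_k\in[0,\tau]$. Define
$$J_k(t)=\epsilon_k\prod_{i=1}^{r_k}\Delta_{g_i}\big(t-(r_k-i)h\big),\qquad \hat s_k(t)=\operatorname{sign}\int_{t-\theta_k-\tau}^{t-\theta_k}J_k(u)\,du. \tag{6}$$
The estimate $\hat s_k(t)$ uses at most $r$ records, on the interval $[t-3\tau,t]$.

**Lemma 2.3.** *Suppose that during $[t-3\tau,t]$ the system evolves under the detectors alone, except for prescribed Pauli kicks at prescribed times. Let $I$ be a set of checks of one color, such that no kick acts on $R_k$ for $k\in I$. Suppose that the state at time $t-3\tau$ has definite values $\hat S_k=s_k$ for $k\in I$. Then*
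$$\Pr\big(\hat s_k(t)\ne s_k\text{ for all }k\in I\big)\le p^{|I|},\qquad p=\frac{C}{\eta^r\Gamma\tau},$$
*where $C$ depends only on $D$.*

*Proof.* The event depends only on the records of the words of $k\in I$. Discard all other records. Their detectors then act only through $\Gamma_g\mathcal D_g$.

Each of these detectors meets at most one of the disjoint sets $R_k$, $k\in I$. On the reduced state of their union, it acts as dephasing by its restriction to that set. The kicks do not affect this reduced state. Its linear equation therefore has a propagator that is a tensor product over $k\in I$, with factors independent under $\mathbb Q$.

The probability is thus the expectation of an operator $\bigotimes_{k\in I}E_k$, where $E_k\ge0$ is the effect on $R_k$ of the event $\hat s_k(t)\ne s_k$. It suffices to show $E_k\le p$ on the eigenspace $\hat S_k=s_k$. This is the case $|I|=1$ with an arbitrary state in that eigenspace.

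For a Pauli operator $O$ on $R_k$, the mean of $\operatorname{Tr}(O\rho)$ decays at the rate
$$\omega(O)=2\sum_{g:\ gO=-Og}\Gamma_g\le2D\Gamma .$$
Let $g$ be a detector inside $R_k$ that commutes with $O$. Itô's product rule in (1) gives
$$\mathbb E\big[\Delta_g(u+h)\operatorname{Tr}(O\rho_{u+h})\,\big|\,\mathcal F_u\big]=2\sqrt{\eta_g\Gamma_g}\int_0^he^{-\omega(gO)x-\omega(O)(h-x)}dx\ \operatorname{Tr}(gO\rho_u).$$
The coefficient is deterministic and at least $2e^{-2D}\sqrt{\eta h}$. Apply this identity successively to $O_{r_k},\dots,O_1$. The value of $\hat S_k$ is conserved, so
$$\mathbb E[J_k(u)\mid\mathcal F_{u-r_kh}]=\mu_ks_k,\qquad \mu_k\ge\big(2e^{-2D}\sqrt{\eta h}\big)^{r_k},$$
with $\mu_k$ constant. In particular, $J_k(u)$ and $J_k(u')$ are uncorrelated when $|u-u'|\ge r_kh$.

The drift of each record is at most $2\sqrt\Gamma$ in modulus. Each increment therefore has conditional second moment at most $9h$, and $\mathbb EJ_k^2\le(9h)^{r_k}$. The integral in (6) has mean $\tau\mu_ks_k$ and variance at most $2r_kh\tau(9h)^{r_k}$. By Chebyshev's inequality its sign is wrong with probability at most
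$$\frac{2r}{\Gamma\tau}\Big(\frac{9e^{4D}}{4\eta}\Big)^{r}. \qquad ∎$$

## 3 Error correction by noise-assisted feedback

### 3.1 Controller design

We apply the Metropolis rule to the estimated syndrome:
$$\sigma_j(t)^2=\lambda_j\,q_j(\hat s(t)),\qquad q_j(s)=\min\big\{1,\ e^{-\beta(U(s^j)-U(s))}\big\}. \tag{7}$$
The $\lambda_j$ are arbitrary constants in $[\lambda/2,\lambda]$, which allows for miscalibrated drives. Each gain reads at most $D$ estimates, and the law is time-invariant.

The bits fed to (7) need not all be those of (6). They may be arbitrary during the initial time $3\tau$. At any later time, up to $\zeta n$ of them may be replaced by arbitrary values. The choice of bits and values may depend on time and on the past records.

### 3.2 Closed-loop convergence

Put $\delta_0=a\delta/(4D)$ and $\Gamma_*=\eta^r\Gamma$.

**Theorem 3.1.** *Fix $D,a,\delta,w$ and $\varepsilon\in(0,\delta_0]$. There are positive constants $\beta,\tau_0,\lambda_0,T_0,\gamma_0,\zeta,n_0$, depending only on these, with the following property.*

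*Take a $(D,a,\delta)$-descending code with $n\ge n_0$, monitored as in Section 2.2 and controlled as in Section 3.1. Set*
$$\tau=\tau_0/\Gamma_*,\qquad\lambda=\lambda_0\Gamma_*,\qquad T=T_0/\Gamma_* .$$
*Let the disturbance have strength $\gamma\le\gamma_0\Gamma_*$, and let $\rho_0$ be supported on the range of $\Pi(\delta_0)$. Then for all $t\ge0$,*
$$\mathbb E\operatorname{Tr}\big[(I-\Pi(\delta/2))\rho_t\big]\le2(1+t/T)\,e^{-2n}. \tag{8}$$
*For $t\ge T$, the same bound holds with $\Pi(\varepsilon)$ in place of $\Pi(\delta/2)$.*

Thus an error of density up to $\delta_0$ is reduced to any prescribed density $\varepsilon$ in a time independent of $n$, and it stays that small for an exponentially long time. The initial state may be entangled with the bath.

The next three subsections analyze one time window of length at most $2T$. Section 3.6 joins the windows.

### 3.3 Reduction to Pauli kicks

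Let $\tilde\omega_t$ be the partial trace of $\tilde\rho_t$ over the bath.

**Lemma 3.1.** *There are deterministic rates $\nu_P(t)\ge0$, indexed by Pauli operators of weight at most $2w$ and with $\sum_P\nu_P\le2\gamma n$, such that*
$$\tilde\omega_t\le e^{2\gamma nt}\,\bar\omega_t\qquad\mathbb Q\text{-almost surely}.$$
*Here $\bar\omega$ solves the linear closed-loop equation with the same records and gains, with $\bar\omega_0=\tilde\omega_0$, and with $\mathcal N_t$ replaced by $\sum_P\nu_P\mathcal D_P$.*

*Proof.* For $\tilde\rho\ge0$ and any operators $L,L'$,
$$L\tilde\rho L'^\dagger+L'\tilde\rho L^\dagger\le L\tilde\rho L^\dagger+L'\tilde\rho L'^\dagger .$$
If $L=P\otimes A$ with $\|A\|\le1$, the partial trace of $L\tilde\rho L^\dagger$ is at most $P\tilde\omega P$. Expand $\mathcal N_t$ and apply these two facts term by term. After the partial trace:

- a Hamiltonian term is at most $b_P(\tilde\omega+P\tilde\omega P)$;
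- $L_l\tilde\rho L_l^\dagger$ is at most $\sum_{P,P'}b_{l,P}b_{l,P'}\,P\tilde\omega P$;
- $-\frac12\{L_l^\dagger L_l,\tilde\rho\}$ is at most $\frac12\sum_{P,P'}b_{l,P}b_{l,P'}(\tilde\omega+PP'\tilde\omega P'P)$;
- the generator on the bath alone contributes zero.

By (4), the partial trace of $\mathcal N_t(\tilde\rho)$ is at most
$$\sum_P\nu_PP\tilde\omega P=\sum_P\nu_P\mathcal D_P(\tilde\omega)+\nu\,\tilde\omega,\qquad\nu=\sum_P\nu_P\le2\gamma n .$$
So $e^{-\int_0^t\nu}\,\tilde\omega_t$ solves the equation of $\bar\omega$ with an additional negative semidefinite $dt$ term. The propagator of that equation is positive, and variation of constants gives the claim. ∎

The terms $\sigma_j^2\mathcal D_{H_j}$ and $\nu_P\mathcal D_P$ describe random Pauli kicks. A history $\xi$ lists the times $t_i$ and types $c_i$ of the kicks. A type is either a control $j$, with rate $R_j=\sigma_j^2$, or a disturbance $P$, with rate $R_P=\nu_P$.

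Let $\mathcal K_t^\xi$ be the linear propagator of the detectors alone, interrupted by these kicks. Define a law $\mathbb P$ on triples $(e_0,\xi,Y)$ by the density
$$\operatorname{Tr}\mathcal K^\xi_t(\Pi_{e_0}\tilde\omega_0\Pi_{e_0})\ \prod_iR_{c_i}(t_i)\ \exp\Big(-\int_0^t\sum_cR_c\,du\Big), \tag{9}$$
relative to Lebesgue measure on the kick times and $\mathbb Q$ on the records. Let $e_u$ be $e_0$ plus the classes of the kicks up to time $u$.

Expand $\bar\omega_t$ in the kicks. The detectors commute with the $\Pi_e$ and the kicks permute them, so $\mathbb E_{\mathbb Q}\operatorname{Tr}(\Pi_e\bar\omega_t)=\mathbb P(e_t=e)$. Lemma 3.1 then gives
$$\mathbb E\operatorname{Tr}\big[(I-\Pi(x))\rho_t\big]\le e^{2\gamma nt}\,\mathbb P(|e_t|>xn). \tag{10}$$

Define the *ideal law* $\mathbb P^\circ$ by (9) with $R_j$ replaced by $\lambda_jq_j(s(e_{u-}))$. These rates do not depend on the records, and $\mathcal K^\xi_t$ preserves the trace in mean. Hence $(e_u)$ is a Markov chain under $\mathbb P^\circ$. Conditionally on $(e_0,\xi)$, the records are those of the monitored system with prescribed kicks.

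### 3.4 Exponential convergence of the ideal chain

**Lemma 3.2.** *There are $\beta>0$, $c\in(0,1)$ and $n_0$, depending only on $D,a,\delta,w,\varepsilon$, with the following property. Put $T=\beta a\delta/(4c\lambda)$. Assume $n\ge n_0$, $|e_0|\le\delta_0n$ and $\gamma\le c\lambda e^{-\beta wD^2}/4$. Then*
$$\mathbb P^\circ(|e_t|>\delta n/2)\le e^{-10n}\quad(0\le t\le2T),\qquad\mathbb P^\circ(|e_t|>\varepsilon n)\le e^{-10n}\quad(T\le t\le2T).$$

The moves of Definition 2.1 are never applied by the controller. They enter only through a comparison of Dirichlet forms, as in [25].

*Proof.* Let $\delta_1=a\varepsilon/(2D)$. Choose $\beta$ such that $\beta a\varepsilon\ge44$ and $2De^{-\beta}\le a\delta_1/4$, and put
$$c=\frac{a\delta_1}{16D^2e^{\beta D^2}} .$$
Kill the chain when it leaves $\{|e|\le\delta n\}$, and let $\mu_t$ be its sub-probability law. With $\pi(e)=e^{-\beta U(e)}$, we use the Lyapunov functional
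$$V=\sum_e\mu_t(e)^2/\pi(e).$$
Write $f=\mu_t/\pi$ and $\psi=\mu_t/\sqrt\pi$, so that $V=\sum_e\psi(e)^2$. Define
$$\mathcal E=\sum_{e,j}\min\{\pi(e),\pi(e+[H_j])\}\,\big(f(e+[H_j])-f(e)\big)^2 .$$

By detailed balance, the controls contribute at most $-\lambda\mathcal E/2$ to $\dot V$. A disturbance kick changes $U$ by at most $2wD^2$. By Cauchy–Schwarz, it follows that
$$\dot V\le-\tfrac\lambda2\mathcal E+4\gamma n\,e^{\beta wD^2}V\le-\tfrac\lambda2\mathcal E+c\lambda nV. \tag{11}$$

To bound $\mathcal E$ from below, let $\Sigma$ be the sum of $\pi(e)(f(e)-f(e+F))^2$ over all $e$ with $|e|\le\delta n$ and all moves $F$ that lower $U(e)$.

Split each move into at most $D$ single steps. Along the way $U$ exceeds $U(e)$ by at most $D^2$, and each pair $(e',j)$ is used at most $D$ times in total. Hence
$$\Sigma\le D^2e^{\beta D^2}\mathcal E .$$
On the other hand, $\pi(e)\le e^{-\beta}\pi(e+F)$ in every term of $\Sigma$. The inequality $(x-y)^2\ge x^2/2-y^2$ bounds that term below by $\psi(e)^2/2-e^{-\beta}\psi(e+F)^2$. There are at most $2Dn$ moves, so property 4 gives
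$$\Sigma\ge\frac a2\sum_e|e|\,\psi(e)^2-2Dn\,e^{-\beta}V\ge\frac{a\delta_1n}4\Big(V-2\sum_{|e|\le\delta_1n}\psi(e)^2\Big).$$
The last sum is at most $e^{\beta D\delta_1n}=e^{\beta a\varepsilon n/2}$, because $\mu_t$ has mass at most one. Substituting in (11),
$$\dot V\le-c\lambda n\big(V-4e^{\beta a\varepsilon n/2}\big).$$

Initially $V\le e^{\beta D\delta_0n}=e^{\beta a\delta n/4}$, and $\varepsilon\le\delta/4$. Therefore $V\le5e^{\beta a\delta n/4}$ at all times, and $V\le5e^{\beta a\varepsilon n/2}$ for $t\ge T$.

There are at most $4^n$ classes, and $U(e)\ge a|e|$ on the support of $\mu_t$. Cauchy–Schwarz gives
$$\mu_t(|e|>xn)\le V^{1/2}\,2^n\,e^{-\beta axn/2}.$$
This is at most $\sqrt5\,(2/e)^ne^{-10n}$ for $x=\delta/2$ and all $t$, and also for $x=\varepsilon$ and $t\ge T$.

It remains to bound the probability of killing. A kick changes $|e|$ by at most $2wD$. For $n\ge4wD/\delta$, killing can therefore occur only from $|e|>\delta n/2$. The total jump rate is at most $4\lambda n$. The probability of killing before time $2T$ is thus at most
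$$8\lambda Tn\,\sqrt5\,(2/e)^ne^{-10n}.$$
Since $\lambda T$ is a constant, both claims follow for large $n$. ∎

### 3.5 The cost of wrong estimates

**Lemma 3.3.** *Take $\beta,c,T$ as in Lemma 3.2. There are $\zeta,\tau_0,\lambda_0>0$, depending only on $D,a,\delta,w,\varepsilon$, such that the following holds. If $\tau=\tau_0/\Gamma_*$, $\lambda=\lambda_0\Gamma_*$, $\gamma\le\lambda$ and $t\le2T$, then every event $\mathcal A$ on $[0,t]$ satisfies*
$$\mathbb P(\mathcal A)\le e^{n/4}\,\mathbb P^\circ(\mathcal A)^{1/2}.$$

*Proof.* Let $\hat s$ denote the bits actually fed to (7). Define their total error time
$$\Xi=\sum_k\int_0^t\mathbf 1\{\hat s_k(u)\ne s_k(e_u)\}\,du .$$

By (9), $d\mathbb P/d\mathbb P^\circ=M_t[\varphi]$, with
$$\varphi_j(u)=\frac{q_j(\hat s(u))}{q_j(s(e_{u-}))}\in[e^{-\beta D},e^{\beta D}] .$$
We have $\varphi_j=1$ unless one of the bits read by $j$ is wrong, and each bit is read by at most $D$ gains. With $R_j^\circ\le\lambda$ the ideal rates, formula (2) gives
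$$M_t[\varphi]^4=M_t[\varphi^4]\,\exp\Big(\sum_j\int_0^t(\varphi_j^4-4\varphi_j+3)R^\circ_j\,du\Big)\le M_t[\varphi^4]\,e^{K\Xi},$$
where $K=4De^{4\beta D}\lambda$. Two applications of Cauchy–Schwarz yield
$$\mathbb P(\mathcal A)\le\mathbb P^\circ(\mathcal A)^{1/2}\big(\mathbb E^\circ M_t[\varphi]^2\big)^{1/2}\le\mathbb P^\circ(\mathcal A)^{1/2}\big(\mathbb E^\circ e^{K\Xi}\big)^{1/4}.$$
We must show that $\mathbb E^\circ e^{K\Xi}\le e^n$.

Call $(k,u)$ *quiet* if $u\ge3\tau$ and no kick acts on $R_k$ during $[u-3\tau,u]$. Let $\chi_k(u)$ indicate that $(k,u)$ is quiet and that the estimate (6) differs from $s_k(e_u)$. A kick meets at most $2wD$ sets $R_k$. With $|\xi|$ the number of kicks,
$$\Xi\le\zeta nt+3\tau Dn+6wD\tau|\xi|+\sum_k\int_0^t\chi_k(u)\,du. \tag{12}$$

Condition on $(e_0,\xi)$. The last term of (12) is the average, over the $D$ colors and over $x\in[0,3\tau)$, of
$$3D\tau\sum_{i\ge1:\ x+3\tau i\le t}\ \ \sum_{k\text{ of that color}}\chi_k(x+3\tau i).$$
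By Jensen's inequality, it suffices to bound the exponential moment of each such sum.

Different values of $i$ use successive intervals of length $3\tau$. Given the records before one of these intervals, the state has a definite syndrome, so Lemma 2.3 applies. Expand $\prod_k\big(1+(e^{3DK\tau}-1)\chi_k\big)$, and condition successively in $i$. This gives
$$\mathbb E^\circ\Big[e^{K\sum_k\int\chi_k}\,\Big|\,e_0,\xi\Big]\le\big(1+p(e^{3DK\tau}-1)\big)^{Dnt/(3\tau)} .$$

Moreover, $|\xi|$ is stochastically dominated by a Poisson variable of mean $4\lambda nt$. Suppose $6wDK\tau\le1$. Using $e^x-1\le2x$ on $[0,1]$, we obtain
$$\frac1n\log\mathbb E^\circ e^{K\Xi}\le\zeta\,Kt+2D^2p\,Kt+(3D+48wD\,\lambda t)\,K\tau .$$

Both $Kt$ and $\lambda t$ are bounded by constants that do not depend on $\zeta,\tau_0,\lambda_0$. Choose $\zeta$ so that the first term is at most $1/3$. Since $p=C/\tau_0$, we can choose $\tau_0\ge D$ so that the second is at most $1/3$. This also ensures $\tau\ge rh$. Finally, $K\tau$ is a constant times $\lambda_0\tau_0$. Choose $\lambda_0$ so that $6wDK\tau\le1$ and the third term is at most $1/3$. ∎

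### 3.6 Proof of Theorem 3.1

Take the constants of Lemmas 3.2 and 3.3, and set
$$T_0=\frac{\beta a\delta}{4c\lambda_0},\qquad\gamma_0=\min\Big\{\frac{c\lambda_0e^{-\beta wD^2}}4,\ \frac3{16T_0}\Big\}.$$

Consider a window of length $t\le2T$ that starts from a state supported on the range of $\Pi(\delta_0)$. By (10) and the two lemmas, the mean population outside $\Pi(\delta/2)$ at its end is at most
$$e^{3n/4}\,e^{n/4}\,e^{-5n}=e^{-4n}. \tag{13}$$
If $t\ge T$, the same holds for $\Pi(\varepsilon)$. This settles the theorem for $t<T$.

No property of the estimates during the first $3\tau$ of the window was used. So (13) also applies to any later window, conditionally on the records before it.

Let $t\ge T$ and $N=\lfloor t/T\rfloor$. Let $\tilde\rho'$ solve the same linear equation as $\tilde\rho$, except that at each of the times $T,2T,\dots,(N-1)T$ it is replaced by $\Pi(\varepsilon)\tilde\rho'\,\Pi(\varepsilon)$. Every window of $\tilde\rho'$ then starts with the required support. The last window has length between $T$ and $2T$.

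For $\varrho\ge0$ and a projector $\Pi$,
$$\|\varrho-\Pi\varrho\Pi\|_1\le2\big(\operatorname{Tr}\varrho\cdot\operatorname{Tr}[(I-\Pi)\varrho]\big)^{1/2}.$$
By (13) and Cauchy–Schwarz, each replacement changes $\tilde\rho'$ by at most $2e^{-2n}$ in the norm $\mathbb E_{\mathbb Q}\|\cdot\|_1$. The linear evolution does not increase this norm on Hermitian operators. Applying (13) to the last window,
$$\mathbb E\operatorname{Tr}\big[(I-\Pi(\varepsilon))\rho_t\big]\le2(N-1)e^{-2n}+e^{-4n}.$$
Since $\Pi(\varepsilon)\le\Pi(\delta/2)$, both assertions follow. ∎

## 4 Protection of the logical qubits

To use the memory, encode the input in the data qubits and prepare the ancillas as in Section 2.2. The bath starts in any state independent of the input.

At time $t$, the ideal decoder measures the syndrome of the virtual qubits and applies a class of least weight with that syndrome. Let $\mathcal C_t$ be the resulting channel on the logical qubits, averaged over the records and the drives.

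**Theorem 4.1 (Threshold).** *For every $w$ there are constants $\gamma_0,T_0,\zeta>0$, an integer $r$, and an infinite family of devices with the following properties.*

*(i) The device of size $n$ has $O(n)$ qubits and stores at least $n/4$ logical qubits. It uses only always-on detectors of weight at most two and single-qubit Brownian drives. Each qubit meets a bounded number of detectors. Each gain is given by (6)–(7) and reads a bounded number of records.*

*(ii) Fix $\Gamma>0$ and $\eta\in(0,1]$, and tune the controller as in Theorem 3.1. Suppose that the dynamics is (3), that the controller's imperfections are within the limits of Sections 2.3 and 3.1, and that (4) holds with $\gamma\le\gamma_0\eta^r\Gamma$. Then for every $t\ge0$ and every pure input $\psi$, possibly entangled with an external system,*
$$1-\langle\psi|(\mathcal C_t\otimes\mathrm{id})(|\psi\rangle\langle\psi|)|\psi\rangle\le\Big(1+\frac{\eta^r\Gamma t}{T_0}\Big)e^{-n}.$$

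*If the checks are instead measured directly, (ii) holds with $r=1$.*

*Proof.* Apply Theorem 3.1 with $\varepsilon=\delta_0$ to the codes of Lemma 2.1, with the detectors of Lemma 2.2. Take $n\ge\max(n_0,3)$.

For the input $\Phi$, the initial state is supported on the range of $\Pi_0$. Classes with $|e|\le\delta n/2$ have distinct syndromes, so the decoder corrects each of them. By (8), the fidelity $F_\Phi$ for this input satisfies
$$1-F_\Phi\le2(1+t/T)e^{-2n}.$$

Any other pure input can be written as $\psi=(I\otimes A)\Phi$ with $\|A\|^2\le2^{k_L}$. Let $E_i$ be Kraus operators of $\mathcal C_t$, and put $z_i=\langle\Phi|E_i|\Phi\rangle$. The infidelity of $\psi$ is
$$\sum_i\big\|(I-|\psi\rangle\langle\psi|)E_i\psi\big\|^2\le\sum_i\|(E_i-z_i)\psi\|^2\le2^{k_L}\sum_i\|(E_i-z_i)\Phi\|^2=2^{k_L}(1-F_\Phi).$$
Since $2^{k_L+1}\le2^{n+1}\le e^n$, the bound follows. ∎

The parameters have distinct roles. A large $\beta$ makes the ideal chain unlikely to accumulate errors. A large $\tau$ makes each estimate reliable. A small $\lambda\tau$ ensures that a kick is usually detected before the next one occurs nearby. The threshold is then set by the slowest recovery step, a sequence of single flips that may have to raise $U$ before lowering it. None of these choices depends on $n$.

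## 5 Conclusion

Noise-assisted feedback has a threshold. Weak one- and two-qubit measurements, together with single-qubit noise of locally modulated intensity, can maintain a memory of constant rate and exponential lifetime against any sufficiently weak disturbance of the form (4). For this family of codes, this answers the question on information protection raised in [16], and it does so with a filter whose size is linear in the number of qubits.

The result is an existence theorem. The constant $\gamma_0$ contains factors such as $e^{-\beta D^2}$ and is far too small to guide an experiment. The proof relies on linear distance and on the connectivity of an expander, and it does not cover the surface code. It allows additional dephasing from the detectors, but not an error in the operator whose value enters a record. Removing these restrictions, and extending the scheme from storage to computation, remain open.
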